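\documentclass{article}
\usepackage{amsfonts,mathtools,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\CF}{\mathcal{C}(F)}
\newcommand{\lstar}{\mathrm{star}^{-}}

\title{A Digit-Sum Formula for Relatively Perfect Discrete Morse Functions of ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section{Introduction}

A neural network classifies its inputs by comparing a function $F:\R^n\to\R$ with a threshold. The topology of the sublevel sets of $F$ is therefore one measure of what the network can express. For ReLU networks, piecewise linear (PL) Morse theory describes where this topology changes \cite{GLM}, while discrete Morse theory \cite{Forman} is better suited to computing it.

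Brooks and Masden connected the two theories \cite[Theorem 3]{BM}. For a network in general position without flat cells of positive dimension, they constructed a discrete gradient vector field which is \emph{relatively perfect}: at each level of $F$ it has only as many critical cells as homology requires. We give a simpler proof of their theorem.

\subsection{Contributions and Related Work}

The proof in \cite{BM}, the only earlier one we know of, starts from a simplicial model of a neighborhood of each vertex. It builds one pairing at regular vertices and a second, recursive one at critical vertices. Closed gradient paths are excluded by three separate arguments, one for each pairing and one for their union. Two results of PL Morse theory are imported: a criterion for a vertex to be critical \cite{Thesis}, and the change in homology at such a vertex \cite{GLM}.

We write down a discrete Morse function instead. A cell $C$ is described at its highest vertex by a word in the digits $0,1,2$, and we set
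\[
g(C)=\max_C F+\varepsilon\cdot(\text{sum of the digits, omitting the first one that is not a }2).
\]
One comparison between a cell and its facets (\Cref{lem:weight}) shows that $g$ is a discrete Morse function. Removing cells in decreasing order of $g$ then shows that its gradient is relatively perfect (\Cref{thm:main}). The proof treats all vertices alike, and uses no links, gradient paths or PL Morse theory. Apart from the definition of the complex, the only fact about networks that we quote is the number of neurons vanishing at a vertex. The correspondence with PL critical points is derived afterwards (\Cref{cor:PL}).

Our contribution is the formula for $g$ and the proof it allows; the fields are essentially those of \cite{BM} (\Cref{rem:same}). Several other ingredients have earlier sources. Relative perfectness is due to Fugacci, Landi and Varl{\i} \cite{FLV}. Working one lower star at a time appears in \cite{KKM,RWS,FLV}, and \cite{KKM} also produces discrete Morse functions close to the maximum of the vertex values. Matching along the first available coordinate is a standard device \cite{Jonsson}. \Cref{lem:chart} is a computation with the abs-normal form of Griewank and Walther \cite{Griewank,GW}. Its consequences for stars and for PL critical points are known \cite{GLM,Masden,Thesis}, and we prove them so as not to depend on those results.

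\subsection{Outline}

\Cref{sec:morse,sec:complex} fix definitions and hypotheses. The proof is in \Cref{sec:main}. \Cref{sec:computation} explains how to find the partner of a single cell, and \Cref{sec:conclusion} comments on the scope of the method.

\section{Background: Discrete and PL Morse Theory}
\label{sec:morse}

Let $X$ be a finite regular CW complex. We write $C\prec D$ when $C$ is a \textbf{facet} of $D$, that is, a face of codimension one.

\begin{definition}[Discrete Morse Function, Gradient, \cite{Forman}]
A real function $g$ on the cells of $X$ is a \textbf{discrete Morse function} if each cell belongs to at most one pair $C\prec D$ with $g(C)\geq g(D)$. The set of these pairs is the \textbf{gradient} of $g$, and a set of pairs arising in this way is a \textbf{discrete gradient vector field}. Cells in no pair are \textbf{critical}.
\end{definition}

Suppose that $C\prec D$, and that no cell other than $D$ has $C$ or $D$ as a facet. Removing $C$ and $D$ is then an \textbf{elementary collapse}: what remains is a subcomplex and a deformation retract of $X$.

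\begin{definition}[Relatively Perfect, \cite{FLV,BM}]
Given $f:X\to[-\infty,\infty)$, let $X_\ell$ be the subcomplex of closed cells on which $f\leq\ell$. For a value $\ell$ of $f$ at a vertex, let $X_{<\ell}$ be this subcomplex for the preceding vertex value, or the empty set if there is none. A discrete gradient vector field is \textbf{relatively perfect} to $f$ if, for all such $\ell$ and all $i$, the number of its critical $i$-cells in $X_\ell\setminus X_{<\ell}$ is the rank of $H_i(X_\ell,X_{<\ell})$.
\end{definition}

The next definition is needed only for \Cref{cor:PL}.

\begin{definition}[PL Regular and Critical Points, {\cite[Definition 3.5]{GLM}}]
A point $v\in\R^n$ is \textbf{PL regular} for $F$ if $F-F(v)$ is a coordinate of some PL chart centered at $v$. It is \textbf{PL critical of index $k$} if, in some such chart,
\[
F-F(v)=-|y_1|-\dots-|y_k|+|y_{k+1}|+\dots+|y_n|.
\]
\end{definition}

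\section{Background: The Complexes $\CF$ and $\CF^-_*$}
\label{sec:complex}

\subsection{Networks and hypotheses}

Write $s^+=\max\{s,0\}$, and let $\relu$ apply this function to each coordinate.

\begin{definition}[Node Maps, Canonical Polyhedral Complex, \cite{GL,Masden}]
A \textbf{ReLU neural network} is a composite
\[
F=A_{m+1}\circ\relu\circ A_m\circ\dots\circ\relu\circ A_1:\R^n\to\R
\]
with each $A_i$ affine. Its \textbf{node maps} are the inputs to the individual ReLUs, regarded as functions on $\R^n$. The nonempty sets obtained by prescribing a sign in $\{-,0,+\}$ for every node map are the relative interiors of the cells of a finite polyhedral complex, the \textbf{canonical polyhedral complex} $\CF$.
\end{definition}

The function $F$ is affine on every cell; a cell is \textbf{flat} if $F$ is constant on it. We assume the following throughout.
\begin{enumerate}
\item[(A)] Exactly $n$ node maps vanish at each vertex of $\CF$.
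\item[(B)] If $F$ is bounded above on a cell, then exactly one vertex of that cell, its \textbf{top vertex}, maximizes $F$ on it.
\end{enumerate}

Both hold in the setting of \cite{BM}. The networks there are generic and supertransversal. For such networks exactly $n-k$ node maps vanish on a $k$-cell \cite{Masden}, and (A) is the case $k=0$. Also, their only flat cells are vertices. An affine function bounded above on a polyhedron attains its maximum precisely on a face, and this face is flat, so (B) follows.

\begin{remark}
Condition (B) also holds if we assume only that $\CF$ has a vertex and that $F$ is injective on vertices, which permits flat rays. Indeed, if a cell contained a line, then $A_1$, and so every node map, would be invariant along its direction, and there would be no vertex. Hence the maximizing face has a vertex, and by injectivity it has only one.
\end{remark}

\subsection{Lower stars and unbounded cells}

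\begin{definition}[Lower Star, $\CF^-$, $\CF^-_*$, \cite{BM}]
The \textbf{lower star} $\lstar(v)$ of a vertex $v$ consists of the cells containing $v$ on which $F\leq F(v)$. The cells on which $F$ is bounded above form a subcomplex $\CF^-$. Its one-point compactification is $\CF^-_*$, and the added point $*$ has the value $F(*)=-\infty$.
\end{definition}

Condition (B) says exactly that the lower stars partition the cells of $\CF^-$.

As noted in \cite{BM}, $\CF^-_*$ is a regular CW complex, with the cells of $\CF^-$ and the extra vertex $*$. To see this, let $C$ be an unbounded cell of $\CF^-$. Since $C$ has a vertex, some affine function is proper on $C$ and is minimized only at that vertex. Its higher level sets in $C$ are continuously varying polytopes of dimension $\dim C-1$. So $C\cup\{*\}$ is the suspension of a ball, hence a ball, whose boundary consists of $*$ and the proper faces of $C$.

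\section{A Relatively Perfect Discrete Morse Function for ReLU Networks}
\label{sec:main}

\subsection{Cells as words}

We begin by using the network's own node maps as coordinates. An \textbf{orthant} is a product of $n$ factors, each equal to $(-\infty,0]$, $\{0\}$ or $[0,\infty)$.

\begin{lemma}\label{lem:chart}
The node maps $z_1,\dots,z_n$ vanishing at a vertex $v$ form a PL chart centered at $v$. In this chart the cells containing $v$ are the orthants, and
\begin{equation}\label{eq:separate}
F=F(v)+\psi_1(z_1)+\dots+\psi_n(z_n),\qquad \psi_i(s)=a_is+b_is^+,
\end{equation}
for some constants $a_i,b_i$.
\end{lemma}

\begin{proof}
Take $v$ as the origin and number the $z_i$ layer by layer. Near $v$ every other node map keeps its sign, so its ReLU acts as zero or as the identity. Evaluating the network near $v$ therefore gives
\begin{equation}\label{eq:triangular}
z_i=\lambda_i(x)+\sum_{j<i}c_{ij}z_j^+,\qquad F=F(v)+\mu(x)+\sum_j c_jz_j^+,
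\end{equation}
with $\lambda_i$ and $\mu$ linear. The first equations say that $\lambda(x)=T(z)$, where $T(z)_i=z_i-\sum_{j<i}c_{ij}z_j^+$. The map $T$ is a PL homeomorphism of $\R^n$, as it can be inverted one coordinate at a time.

A point near $v$ with $\lambda(x)=0$ has $z=0$. It then has the same signs as the vertex $v$, so it equals $v$. Thus $\lambda$ is invertible and $z=T^{-1}(\lambda(x))$ is a chart. Cells are determined by signs, so near $v$ they are the orthants. Substituting $x=\lambda^{-1}(T(z))$ into $\mu$ gives \eqref{eq:separate}.
\end{proof}

Call a half of the $i$th axis \textbf{descending} if $\psi_i\leq0$ on it. Since $F$ is affine on cells, the condition $F\leq F(v)$ on a cell containing $v$ can be tested near $v$. By \eqref{eq:separate}, such a cell lies in $\lstar(v)$ if and only if all the half-axes spanning its orthant descend.

Discard the axes with no descending half, and list the remaining $k$ axes in any order. On each of them give one descending half the label $1$, and give the other half the label $2$ if it also descends. Record which half of each axis a cell uses, writing $0$ for neither. This identifies the lower star with a set of words,
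\[
\lstar(v)=\{0,\dots,d_1\}\times\dots\times\{0,\dots,d_k\},\qquad d_i\in\{1,2\}.
\]
The dimension of a cell is its number of nonzero digits. Within $\lstar(v)$, we have $C\prec D$ exactly when $C$ is obtained from $D$ by changing one nonzero digit to $0$.

\begin{definition}[Pivot, Weight, $V(v)$]
The \textbf{pivot} of a word is the first position, if any, whose digit is not $2$. The \textbf{weight} $w$ of the word is the sum of its digits outside the pivot. The set $V(v)$ consists of the pairs $(C,D)$ in which $D$ is obtained from $C$ by changing the pivot digit from $0$ to $1$.
\end{definition}

Exchanging $0$ and $1$ never moves the pivot. So each word lies in exactly one pair, except for $2\cdots2$, which has no pivot and is present only when every $d_i$ is $2$. (For $k=0$ this is the empty word, which represents $v$.) For example, when $k=2$ and $d_1=d_2=2$, the pairs and weights are
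\[
\begin{array}{c|ccccc}
\text{cells} & (00,10) & (01,11) & (02,12) & (20,21) & 22\\ \hline
w & 0 & 1 & 2 & 2 & 4
\end{array}
\]

\begin{lemma}\label{lem:weight}
If $C\prec D$ in $\lstar(v)$, then $w(C)\leq w(D)$, with equality if and only if $(C,D)\in V(v)$.
\end{lemma}

\begin{proof}
Changing a $1$ to $0$ does not move the pivot. It preserves the weight if it happens at the pivot, and lowers the weight by $1$ otherwise. Changing a $2$ to $0$ lowers the sum of all the digits by $2$. The weight is always that sum or one less, so it drops by at least $1$.
\end{proof}

\subsection{The main theorem}

Weights lie between $0$ and $2n$. Choose $\varepsilon>0$ so that $2n\varepsilon$ is smaller than every gap between distinct values of $F$ at vertices, and put
\[
g(C)=F(v)+\varepsilon\,w(C)\qquad\text{for }C\in\lstar(v).
\]
Let $g(*)$ be any real number below all of these.

\begin{theorem}[cf.\ {\cite[Theorem 3]{BM}}]\label{thm:main}
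Let $F$ be a ReLU neural network satisfying (A) and (B). For any choice of orders and labels at the vertices, $g$ is a discrete Morse function on $\CF^-_*$ with gradient $V=\bigcup_vV(v)$. Its critical cells are the $0$-cell $*$ and the cells with word $2\cdots2$, and $V$ is relatively perfect to $F$.
\end{theorem}

\begin{proof}
Write $X=\CF^-_*$.

\textit{The gradient of $g$ is $V$.}
We claim that
\begin{equation}\label{eq:monotone}
C\prec D\ \Longrightarrow\ g(C)\leq g(D),\ \text{with equality exactly when }(C,D)\in V.
\end{equation}
This is clear for $C=*$. If $C$ and $D$ have the same top vertex, it is \Cref{lem:weight}. Otherwise the top vertex of $C$ is strictly lower than that of $D$ by (B), and $g(C)<g(D)$ by the choice of $\varepsilon$. Since the pairs of $V$ are disjoint, \eqref{eq:monotone} shows that $g$ is a discrete Morse function with the stated gradient and critical cells.

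\textit{$V$ is relatively perfect.}
At level $-\infty$ we have the pair $(\{*\},\emptyset)$ and one critical $0$-cell, as required. Let $\ell$ be a finite vertex value, so that $X_\ell\setminus X_{<\ell}$ is the union of the lower stars of the vertices with value $\ell$. If $C$ is in one of these lower stars and $C\prec D\in X_\ell$, then $D$ is in the same one. The word $2\cdots2$ has no digit $0$, so the critical cells of $X_\ell\setminus X_{<\ell}$ are maximal in $X_\ell$. Removing them leaves a subcomplex $Y$.

The cells of $Y\setminus X_{<\ell}$ are partitioned into pairs of $V$. Remove these pairs in decreasing order of $g$, breaking ties arbitrarily. When we reach $(C,D)$, any other cell of $Y$ with $C$ or $D$ as a facet is already gone, because it lies outside $X_{<\ell}$ and has larger $g$ by \eqref{eq:monotone}. Each removal is thus an elementary collapse, and
\[
H_i(X_\ell,X_{<\ell})\cong H_i(X_\ell,Y).
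\]
The group on the right is free on the critical $i$-cells of $X_\ell\setminus X_{<\ell}$, since every cell of $X_\ell\setminus Y$ has its boundary in $Y$.
\end{proof}

\subsection{Comparison with the original construction}

\begin{remark}\label{rem:same}
Every local pairing of \cite[Lemma 8]{BM} is one of our $V(v)$, so \Cref{thm:main} covers all the fields constructed there.

At a regular vertex, that construction selects an axis with exactly one descending half and pairs cells across it. If we list this axis first, it is always the pivot, and we obtain the same pairs.

At a critical vertex, it orders the $k$ axes with two descending halves and selects a half of each, which we label $1$. Its $i$th step pairs each unpaired word having $0$ in position $i$ with the word having $1$ there. By induction, the words unpaired before step $i$ are those whose first $i-1$ digits are all $2$. So step $i$ creates exactly our pairs with pivot $i$, for $i=1,\dots,k$.
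\end{remark}

We also recover the bijection with PL critical vertices.

\begin{corollary}\label{cor:PL}
Suppose that no edge at the vertex $v$ is flat. If $\lstar(v)$ contains a critical cell of $V$, then that cell is unique and $v$ is PL critical with index equal to its dimension. Otherwise $v$ is PL regular.
\end{corollary}

\begin{proof}
Rescale the half-axes so that each $\psi_i(s)$ is $|s|$, $\pm s$ or $-|s|$, according as the axis has $0$, $1$ or $2$ descending halves. The word $2\cdots2$ is present exactly when no $\psi_i(s)$ is $\pm s$. In that case \eqref{eq:separate} is the normal form of a critical point whose index is the length of the word. If some $\psi_i(s)=\pm s$, then replacing $z_i$ by $\sum_j\psi_j(z_j)$ is an invertible PL change of coordinates, after which $F-F(v)$ is a coordinate.
\end{proof}

\section{Computational considerations}
\label{sec:computation}

As in \cite{BM}, the partner of a cell $C$ can be found without listing the cells of $\CF$. A linear program finds the top vertex $v$ of $C$, and one pass through the layers gives the coefficients in \eqref{eq:triangular}. The constants in \eqref{eq:separate} are then determined by
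\[
\mu=\sum_i a_i\lambda_i,\qquad b_j=c_j-\sum_{i>j}a_ic_{ij}.
\]
The positive half of the $j$th axis descends when $a_j+b_j\leq0$, and the negative half when $a_j\geq0$. A single $n\times n$ linear system thus settles all $2n$ edges at $v$. Fix a rule for the choices, such as ordering the axes as the neurons are ordered and giving the label $1$ to the positive half whenever it descends. The word of $C$ is then read off from its signs. If it has no pivot, $C$ is critical; otherwise the partner of $C$ is found by changing the one sign at the pivot.

\section{Conclusion}
\label{sec:conclusion}

The theorem of Brooks and Masden rests on two elementary facts: each lower star is a product of sets $\{0,1\}$ and $\{0,1,2\}$, and a digit sum with one digit omitted is a discrete Morse function on any such product. The network is used only for the first of these. Like the original proof, ours does not treat bounded flat edges, for which the lower stars overlap and (B) fails.

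\end{document}
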